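\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Xs}{\mathcal X^\star}
\newcommand{\V}{\mathcal V}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Staircase Step Sizes for Riemannian Frank--Wolfe:\\ Linear and Optimal Open-Loop Rates under Error Bounds and Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
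\maketitle

\begin{abstract}
We study the Riemannian Frank--Wolfe method under a local H\"olderian error bound with exponent $\theta\in(0,1/2]$ and length-normalized directional scaling. Under these conditions, Chen proved the rate $O(k^{-1/(1-\theta)})$ for the steps $a/(k+a)$ with $a>2$, which is at best $O(k^{-2})$. We give one explicit step sequence, depending only on the iteration index, that converges \emph{linearly} at predetermined checkpoints under the same hypotheses when $\theta=1/2$, on every complete manifold. The proof rests on a geometric alternative: either some optimizer lies in the relative interior, or the Frank--Wolfe gap is bounded by a multiple of the primal error. For $\theta<1/2$, the same sequence raises the exponent to $1/(1-2\theta)$, up to logarithms, if an optimizer is relatively interior or the error bound is two-sided. A planar example shows that no step-size rule has a better exponent. We also show that checkpoints are necessary, and that the exact worst-case order of $a/(k+a)$ is $k^{-\min\{a,1/(1-\theta)\}}$ for every $a>0$, including $a=2$.
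\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Frank--Wolfe method, open-loop step sizes, error bounds, lower bounds

\section{Introduction}\label{sec:intro}

We minimize a smooth geodesically convex function over a compact convex subset of a Riemannian manifold. The Riemannian Frank--Wolfe method (RFW) of Weber and Sra~\cite{WS} solves a linear subproblem, as in the Euclidean method~\cite{FW,Jaggi}, and then travels a fraction $\eta_k$ of the resulting geodesic. The step rule is \emph{open loop} if $\eta_k$ depends only on $k$~\cite{DH}.

For Euclidean problems with a relative-interior optimizer and a H\"olderian error bound (HEB), Wirth, Kerdreux and Pokutta~\cite{WKP} obtained the open-loop rate $O(k^{-1/(1-\theta)})$. Wirth, Pe\~na and Pokutta~\cite{WPP,WPP2} developed affine-invariant and log-adaptive versions. Their bounds stop at order $k^{-2}$ under weak growth and reach every polynomial order under strong growth. Pokutta~\cite{Pok26} obtained further polynomial rates from a local sharpness property of the feasible set. Linear rates are known for line search with an interior optimizer~\cite{GM}. On strongly convex sets with nonvanishing gradient, they are known for short steps~\cite{Scieur} and for a constant step tuned to the problem~\cite{WKP}.

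The closest work is that of Chen~\cite{Chen}. On a complete manifold, under a local HEB and local length-normalized directional scaling, Chen proved the rate $O(k^{-1/(1-\theta)})$ for $\eta_k=a/(k+a)$, $a>2$. Under the same conditions, Chen showed that the short step has rate $O(k^{-1/(1-2\theta)})$ for $\theta<1/2$ and a linear rate for $\theta=1/2$. The short step uses the current gap, the length of the oracle direction and a smoothness constant. We ask whether its faster rates need this information.

Our main result, Theorem~\ref{thm:main}, shows that for $\theta=1/2$ they do not. A fixed sequence of powers of two converges linearly under exactly the hypotheses of~\cite{Chen}, with the error measured at the latest of a geometrically spaced, predetermined set of indices. For $\theta<1/2$ the same sequence attains the short-step exponent under either of two additional conditions, and it retains the rate of~\cite{Chen} without them.

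The difficulty is that scaling allows both long and short oracle directions. Long directions call for rapidly decreasing steps, short ones call for steps of constant size, and an open-loop rule cannot see which kind it has received. We prove that for $\theta=1/2$ one of these two strategies works on the whole feasible set (Proposition~\ref{prop:interior} and Theorem~\ref{thm:boundary}). The schedule then only has to serve both cases. Its ingredients come from subgradient methods: geometrically decreasing steps~\cite{Goffin}, and descending stairs with doubling~\cite{JM}. Garber~\cite{Garber} uses a parameter-free dyadic rule for a different, decomposition-invariant method on polytopes.

We also prove matching lower bounds. The first holds for arbitrary step sizes and an interior optimizer, whereas those of~\cite{Halbey1,Halbey2} concern line search and short steps on uniformly convex sets. The second shows that no open-loop rule improves the exponent $1/(1-\theta)$ at \emph{all} iterates. For $\theta=1/2$, Harks~\cite{Harks} proved a closely related statement. Table~\ref{tab} compares the upper bounds.

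\begin{table}[ht]
\centering\small
\caption{Primal rates of RFW under a local HEB and directional scaling. Staircase rates refer to the latest checkpoint, and $\widetilde O$ hides logarithmic factors.}\label{tab}
\begin{tabular}{llll}
\toprule
Step rule & Further condition & Rate & Source\\
\midrule
$a/(k+a)$, $a>2$ & none & $O(k^{-1/(1-\theta)})$ & \cite{Chen}\\
short step (feedback) & none & $O(k^{-1/(1-2\theta)})$ or linear & \cite{Chen}\\
\midrule
staircase & $\theta=1/2$ & linear & Thm.~\ref{thm:main}\\
staircase & interiority or two-sided HEB & $\widetilde O(k^{-1/(1-2\theta)})$ & Thm.~\ref{thm:main}\\
staircase & none & $O(k^{-1/(1-\theta)})$ & Thm.~\ref{thm:main}\\
$a/(k+a)$, $a>0$ & none & $O(k^{-\min\{a,1/(1-\theta)\}})$ & Thm.~\ref{thm:harmonic}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} states the assumptions and Section~\ref{sec:alg} defines the schedule. Section~\ref{sec:geometry} proves the geometric alternative, from which Section~\ref{sec:rates} derives the rates. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} records what remains open.

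\section{Problem setting and assumptions}\label{sec:setting}

The setting is that of~\cite{Chen}. Let $\M$ be a smooth, connected, complete Riemannian manifold of finite dimension, with distance $d$ and open balls $B(x,t)$. Call a set \emph{weakly convex} if any two of its points are joined by a minimizing geodesic inside the set. Let $\X\subset\M$ be compact and weakly convex, with diameter $D>0$. For $x\in\X$, let $\V(x)$ consist of those $v\in T_x\M$ for which $t\mapsto\Exp_x(tv)$, $0\le t\le1$, is minimizing and stays in $\X$. This set is compact and star-shaped about $0$.

Let $f$ be differentiable near $\X$, with minimum $f^\star$ over $\X$ and set of minimizers $\Xs$. Write
\[
h(x)=f(x)-f^\star,\qquad H=\max_{\X}h,\qquad r(x)=d(x,\Xs),\qquad
g(x)=\max_{v\in\V(x)}\ip{-\grad f(x)}{v}.
\]
The oracle returns any element of the set $\mathcal S(x)$ of maximizers in the definition of the gap $g(x)$. Put $\bar\ell(x)=\max_{v\in\mathcal S(x)}\|v\|$.

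\begin{assumption}[Convexity and smoothness]\label{a:reg}
There is $L>0$ such that, for all $x\in\X$, $v\in\V(x)$ and $t\in[0,1]$,
\begin{align*}
f(\Exp_x(tv))&\le(1-t)f(x)+tf(\Exp_x v),\\
f(\Exp_x(tv))&\le f(x)+t\ip{\grad f(x)}{v}+\tfrac L2t^2\|v\|^2 .
\end{align*}
\end{assumption}

\begin{assumption}[Local error bound]\label{a:heb}
There are $c,R>0$ and $\theta\in(0,1/2]$ such that $r(x)\le c\,h(x)^\theta$ for all $x\in\X$ with $r(x)\le R$.
\end{assumption}

\begin{assumption}[Local directional scaling]\label{a:scal}
There is $\sigma>0$ such that $g(x)/\bar\ell(x)\ge\sigma h(x)/r(x)$ for all $x\in\X$ with $0<r(x)\le R$.
\end{assumption}

Using one radius for both conditions loses no generality. We call the error bound \emph{two-sided} if also $h\le c_1r^{1/\theta}$ near $\Xs$ for some $c_1$. Throughout,
\[
q=\frac1{1-\theta}\in(1,2],\qquad Q=\frac1{1-2\theta}\quad(\theta<\tfrac12).
\]
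Assumption~\ref{a:reg} is always in force. It gives
\begin{equation}\label{eq:model}
0\le f(\Exp_xv)-f(x)-\ip{\grad f(x)}{v}\le\tfrac L2\|v\|^2,\qquad v\in\V(x).
\end{equation}
Hence $h\le g\le H+LD^2/2$. First-order optimality gives $g=0$ on $\Xs$.

\section{RFW with a staircase schedule}\label{sec:alg}

For an integer $N\ge1$, a \emph{stage of size $N$} has levels $i=1,\dots,N$. Level $i$ applies the step $s_i$ exactly $n_i$ times, where
\begin{equation}\label{eq:schedule}
s_i=2^{1-i},\qquad
n_i=\left\lceil\frac N{i^2}+\sqrt{\frac Ni}+\sqrt{2^iN}\;\mathbf 1_{\{2^i\le N\}}\right\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{RFW with the staircase schedule}\label{alg}
\begin{algorithmic}[1]
\Require $x\in\X$; set $\hat x\gets x$
\For{$N=1,2,4,8,\dots$}
 \For{$i=1,\dots,N$ and, for each $i$, $n_i$ times}
  \State if $g(x)=0$, set $\hat x\gets x$ and stop
  \State choose $v\in\mathcal S(x)$ and set $x\gets\Exp_x(s_iv)$
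 \EndFor
 \State $\hat x\gets x$ \Comment{checkpoint}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\hat x_k$ be the value of $\hat x$ after $k$ updates. If a method stops, all its later iterates and checkpoints are taken to be the optimizer found. The steps and the checkpoint indices are the same for every problem.

The three terms in \eqref{eq:schedule} sum over $i$ to at most $2N$, $2N$ and $4N$, so a stage has at most $9N$ updates. Consequently, the last stage completed within $k\ge2$ updates has size
\begin{equation}\label{eq:size}
N\ge k/36 .
\end{equation}
For one update $x^+=\Exp_x(\eta v)$ with $v\in\mathcal S(x)$, $\ell=\|v\|$ and $\eta\in[0,1]$, inequality \eqref{eq:model} gives
\begin{equation}\label{eq:progress}
h^+\le h-\eta g+\tfrac L2\eta^2\ell^2,
\end{equation}
where $h^+=h(x^+)$, $h=h(x)$ and $g=g(x)$. Since each stage starts with full steps, we need global forms of the local assumptions.

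\begin{lemma}\label{lem:global}
Let $\bar c=c\max\{1,D/R\}$. Under Assumption~\ref{a:heb}, $r\le\bar c\,h^\theta$ on $\X$. If Assumption~\ref{a:scal} also holds and $\kappa=\min\{\sigma/c,R/(cD)\}$, then
\begin{equation}\label{eq:chain}
g\ge\kappa\,\bar\ell\,h^{1-\theta}\quad\text{on }\X .
\end{equation}
\end{lemma}

\begin{proof}
Both claims are immediate where $r\le R$. If $r(x)>R$, a feasible minimizing geodesic from $x$ to $\Xs$ contains a point $z$ with $r(z)=R$. By convexity, $h(x)^\theta\ge h(z)^\theta\ge R/c$. Now use $r\le D$, $\bar\ell\le D$ and $g\ge h$.
\end{proof}

\section{Geometric consequences of directional scaling}\label{sec:geometry}

\subsection{Local structure of the feasible set}

We use a theorem of Cheeger and Gromoll~\cite[Theorem~1.6]{CG}: \emph{a closed, connected, locally convex subset $C$ of a Riemannian manifold is an embedded topological manifold with possibly empty boundary, and its manifold interior $\ri C$ is a smooth, connected, totally geodesic submanifold that is dense in $C$.} The theorem applies to compact weakly convex sets, because short minimizing geodesics are unique. Let $m=\dim\ri\X$ and $\partial\X=\X\setminus\ri\X$. In Euclidean space these are the usual relative interior and relative boundary.

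Fix $\rho\in(0,D]$ such that $5\rho$ is smaller than the injectivity radius at every point of $\X$. Then $\Log_xy\in\V(x)$ whenever $x,y\in\X$ and $d(x,y)\le5\rho$. Define
\[
E_x=\operatorname{span}\V(x),\qquad U_x=\ri\X\cap B(x,4\rho).
\]

\begin{lemma}\label{lem:structure}
\textup{(i)} For every $x\in\X$, $\dim E_x=m$ and $\Log_x(U_x)$ is open in $E_x$.

\textup{(ii)} For $\tau\in(0,1]$, the map $z\mapsto\Exp_x(\tau\Log_xz)$ sends $U_x$ onto an open subset of $\ri\X$.

\textup{(iii)} There is $\omega>0$ such that, for all $x\in\X$ and $w\in E_x$, some $e\in\V(x)$ satisfies $|\ip we|\ge\omega\|w\|$. If $x_n\to x$, every limit of vectors $w_n\in E_{x_n}$ lies in $E_x$.
\end{lemma}

\begin{proof}
Choose $p\in\ri\X$ with $d(x,p)<\rho$. Feasible geodesics from $p$ initially lie in $\ri\X$, so $\V(p)\subset T_p(\ri\X)$. Thus $\X\cap B(p,2\rho)$ lies in the smooth embedded $m$-manifold $\Exp_p\{v\in T_p(\ri\X):\|v\|<2\rho\}$. Feasible geodesics from $x$ are tangent to it, so $\dim E_x\le m$. The map $\Log_x$ is a continuous injection of the $m$-manifold $U_x$ into $E_x$, and the map in (ii) is a continuous injection of $U_x$ into $\X$. Invariance of domain gives (i) and (ii).

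For (iii), fix $x$ and choose $y_1,\dots,y_m\in\X\cap B(x,\rho)$ such that the vectors $\Log_xy_j$ form a basis of $E_x$. For $x'\in\X$ near $x$, the vectors $\Log_{x'}y_j\in\V(x')$ depend continuously on $x'$ and remain uniformly independent. By (i) they form a basis of $E_{x'}$. This proves both claims near $x$, and compactness gives a uniform $\omega$.
\end{proof}

Let $u(x)$ be the orthogonal projection of $-\grad f(x)$ onto $E_x$. By \eqref{eq:model}, $|\ip{u(x)}v|\le H+LD^2/2$ for $v\in\V(x)$. Hence $u$ is bounded, by Lemma~\ref{lem:structure}(iii). For $x,y\in\X$ with $d(x,y)\le2\rho$, define the linearization
\[
f_x(y)=f(x)-\ip{u(x)}{\Log_xy}\ \ge\ f(x)-g(x).
\]

\begin{lemma}[Change of base point]\label{lem:base}
There is $C_0$ such that, for $x,y,z\in\X$ with $s=d(x,z)\le\rho$ and $l=d(x,y)\le\rho$,
\[
|f_x(y)-f_z(y)|\le C_0\,s(s+l).
\]
In particular, $(x,y)\mapsto f_x(y)$ is continuous on $\{d(x,y)\le\rho\}$.
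\end{lemma}

\begin{proof}
If $l\le s$, then \eqref{eq:model} places both values in $[f(y)-2Ls^2,f(y)]$. Suppose $0<s<l$. Let $\gamma:[0,l]\to\X$ be the unit-speed minimizing geodesic from $x$ to $y$, and put $\varphi=f_z\circ\gamma-f_x\circ\gamma$. The first case gives $|\varphi(0)|,|\varphi(s)|\le2Ls^2$, so $|\varphi'|\le4Ls$ at some point.

The function $f_x\circ\gamma$ is affine, so $\varphi''=-\ip{u(z)}{(\Log_z\gamma)''}$. The vector $(\Log_z\gamma)''(\tau)$ depends smoothly on $(x,\gamma'(0),\tau,z)$, which ranges over a compact set, and it vanishes when $z=x$. Since $u$ is bounded, $|\varphi''|\le Cs$ with a uniform $C$. Therefore $|\varphi(l)|\le2Ls^2+(4L+C\rho)sl$.
\end{proof}

\begin{lemma}[Distance to the boundary]\label{lem:depth}
Suppose $\partial\X\ne\varnothing$ and let $\delta(x)=d(x,\partial\X)$. There is $C_1$ such that, if $x\in\X$, $0<\delta(x)<\rho$, $v\in\V(x)$ and $\|v\|\le\rho$, then
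\[
\delta(\Exp_x(tv))\ge(1-C_1t)\,\delta(x)\quad\text{for all sufficiently small }t>0 .
\]
\end{lemma}

\begin{proof}
Put $y=\Exp_xv$ and $\Psi_t(z)=\Exp_y((1-t)\Log_yz)$ on $B(y,4\rho)$. Then $x_t:=\Exp_x(tv)=\Psi_t(x)$. For $t\le1/4$, the inverse $\Psi_t^{-1}$ is defined on the closure of $B(y,2\rho)$, is smooth in $(t,y,z)$, and is the identity at $t=0$. It therefore stretches lengths by a factor at most $1+C_1t$, with $C_1$ independent of $y\in\X$.

Take $t$ so small that $\delta(x_t)<\rho$. Let $\gamma:[0,1]\to\X\cap B(y,2\rho)$ be the minimizing geodesic from $x_t$ to a nearest point of $\partial\X$, and let $\tilde\gamma=\Psi_t^{-1}\circ\gamma$. The set
\[
\{\tau:\tilde\gamma(\tau)\in\ri\X\}=\gamma^{-1}(\Psi_t(U_y))
\]
contains $0$. By Lemma~\ref{lem:structure}(ii) it is open in $[0,1]$ and does not contain $1$. At the first parameter outside this set, $\tilde\gamma$ lies in $\overline{\ri\X}\setminus\ri\X=\partial\X$. Hence $\delta(x)\le\operatorname{length}(\tilde\gamma)\le(1+C_1t)\delta(x_t)$.
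\end{proof}

\begin{lemma}[Limiting gradient directions]\label{lem:limit}
Suppose $x_n\to\bar x\in\Xs$, $t_n>0$, $u(x_n)/t_n\to w$ and $g(x_n)/t_n\to0$. Then $\psi(y)=\ip w{\Log_{\bar x}y}$ is nonpositive on $\X\cap B(\bar x,\rho)$ and vanishes on $\Xs\cap B(\bar x,\rho)$.
\end{lemma}

\begin{proof}
For $y\in\X\cap B(\bar x,\rho)$ and large $n$, the number $\ip{u(x_n)}{\Log_{x_n}y}$ is at most $g(x_n)$. If $y\in\Xs$, it is nonnegative by \eqref{eq:model}. Divide by $t_n$ and pass to the limit.
\end{proof}

\subsection{Relative-interior optimizers}

The next estimate goes back to Gu\'elat and Marcotte~\cite{GM}. Chen~\cite{Chen} proved a Riemannian version for a unique optimizer that is interior relative to a complete totally geodesic submanifold. We need it without these restrictions.

\begin{proposition}\label{prop:interior}
If $\Xs\cap\ri\X\ne\varnothing$, then Assumption~\ref{a:scal} holds. If Assumption~\ref{a:heb} holds as well, then $g\ge\gamma h^{1-\theta}$ on $\X$ for some $\gamma>0$.
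\end{proposition}

\begin{proof}
By \eqref{eq:model}, $h\le\|u\|r$. In view of $\bar\ell\le D$ and Lemma~\ref{lem:global}, it suffices to prove $g\ge\gamma_0\|u\|$ for some $\gamma_0>0$.

Otherwise there are points with $g(x_n)/\|u(x_n)\|\to0$. Since $u$ is bounded, $h(x_n)\le g(x_n)\to0$. Along a subsequence, $x_n\to\bar x\in\Xs$ and $u(x_n)/\|u(x_n)\|$ tends to a unit vector $w\in E_{\bar x}$.

Join a point of $\Xs\cap\ri\X$ to $\bar x$ by a feasible minimizing geodesic. It lies in $\Xs$ by convexity. Lemma~\ref{lem:structure}(ii), applied to overlapping short pieces, shows that it lies in $\ri\X$ except possibly at $\bar x$. So there is $p\in\Xs\cap\ri\X\cap B(\bar x,\rho)$. By Lemmas~\ref{lem:structure}(i) and~\ref{lem:limit}, the linear form $\ip w\cdot$ on $E_{\bar x}$ has a local maximum at $\Log_{\bar x}p$. This forces $w=0$, a contradiction.
\end{proof}

\subsection{Boundary optimizers}

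At the boundary, the lower bound on the gap in Assumption~\ref{a:scal} turns out to imply an upper bound.

\begin{theorem}[Scaling at the boundary]\label{thm:boundary}
Suppose Assumptions~\ref{a:reg}--\ref{a:scal} hold and $\Xs\subset\partial\X$. Suppose also that $\theta=1/2$ or that the error bound is two-sided. Then there is $K$ such that
\begin{equation}\label{eq:rigid}
g\le Kh\quad\text{and}\quad\bar\ell\le(K/\kappa)\,h^\theta\qquad\text{on }\X\setminus\Xs .
\end{equation}
\end{theorem}

\begin{proof}
The second inequality follows from the first and \eqref{eq:chain}. Put $\lambda=\rho/(2D)$. For $\varepsilon>0$ with $\bar c\varepsilon^\theta<\rho$, let $\X_\varepsilon=\{x\in\X:h(x)\le\varepsilon\}$. This set is compact and weakly convex, and it contains a nonempty open subset of $\ri\X$.

\smallskip\noindent\emph{Step 1: each $\X_\varepsilon\setminus\Xs$ contains a point with $g\le K_0h$, where $K_0=2C_1/(\theta\lambda)$.}
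Since $\Xs\subset\partial\X$, we have $\delta\le r\le\bar ch^\theta$. Thus $F=\delta h^{-\theta/2}$, extended by zero on $\Xs$, is continuous. It attains a positive maximum over $\X_\varepsilon$ at a point $x$ with $0<\delta(x)<\rho$. For $v\in\mathcal S(x)$ and $x_t=\Exp_x(t\lambda v)$, we have $h(x_t)=h(x)-t\lambda g(x)+O(t^2)$. Hence $x_t\in\X_\varepsilon$ for small $t>0$, and Lemma~\ref{lem:depth} gives
\[
1\ge\frac{F(x_t)}{F(x)}\ge1+t\Big(\frac{\theta\lambda g(x)}{2h(x)}-C_1\Big)+O(t^2).
\]
Letting $t\downarrow0$ proves the claim.

\smallskip\noindent\emph{Step 2: if $g/h$ is unbounded, the gap takes intermediate sizes.}
The Cheeger--Gromoll theorem applies to $\X_\varepsilon$, which has dimension $m$. By invariance of domain, $\ri\X_\varepsilon\subset\ri\X$, so $\ri\X_\varepsilon$ misses $\Xs$. The set $\X_\varepsilon\setminus\Xs$ thus lies between the connected set $\ri\X_\varepsilon$ and its closure, and is connected.

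Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\rho/2]$ and to $0$ on $[\rho,\infty)$. Define
\[
\tilde g(x)=\max_{y\in\X}\ \chi(d(x,y))\,\big(f(x)-f_x(y)\big),
\]
where the product is zero for $d(x,y)\ge\rho$. This function is continuous by Lemma~\ref{lem:base}. It satisfies $\lambda g\le\tilde g\le g$, the lower bound coming from $y=\Exp_x(\lambda v)$ with $v\in\mathcal S(x)$.

Suppose from now on that $g/h$ is unbounded. Since $g$ is bounded, $\tilde g/h$ is unbounded on every $\X_\varepsilon\setminus\Xs$. By Step~1 and the intermediate value theorem, for each large $n$ there is $x_n$ with $0<h(x_n)\le n^{-2/\theta}$ and $\tilde g(x_n)=n\,h(x_n)$. Write $h_n,g_n,u_n$ for the values at $x_n$, and choose $v_n\in\mathcal S(x_n)$. Then
\begin{equation}\label{eq:middle}
\frac{g_n}{h_n}\to\infty,\qquad G_n:=\frac{g_n}{h_n^{1-\theta}}\to0,\qquad\|v_n\|\le\frac{G_n}\kappa .
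\end{equation}

\smallskip\noindent\emph{Step 3: $\|u_n\|=O(h_n^{1-\theta})$.}
Suppose instead that $\|u_n\|/h_n^{1-\theta}\to\infty$ along a subsequence. Choose $e_n\in\V(x_n)$ with $|\ip{u_n}{e_n}|\ge\omega\|u_n\|$. Because $\ip{u_n}{e_n}\le g_n=o(\|u_n\|)$, eventually $\mu_n:=-\ip{u_n}{e_n}\ge\omega\|u_n\|$. For a constant $A$ to be chosen, move uphill to
\[
z_n=\Exp_{x_n}(t_ne_n),\qquad t_n=Ah_n/\mu_n=o(h_n^\theta).
\]
For large $n$, \eqref{eq:model} and Lemma~\ref{lem:global} give
\begin{equation}\label{eq:uphill}
(A+1)h_n\le h(z_n)\le(A+1)h_n+o(h_n^{2\theta}),\qquad r(z_n)\le2\bar c\,h_n^\theta .
\end{equation}
If the error bound is two-sided, this is impossible for $A=c_1(2\bar c)^{1/\theta}$.

Now let $\theta=1/2$. Let $p$ be an optimizer nearest to $z_n$, let $v\in\mathcal S(z_n)$, and put $y=\Exp_{z_n}(\lambda v)$. Then $f_{z_n}(y)=f(z_n)-\lambda g(z_n)$ and $f_p(y)\ge f^\star$. By Lemma~\ref{lem:base},
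\[
\lambda g(z_n)\le h(z_n)+C_0r(z_n)^2+C_0\lambda\,r(z_n)\|v\| .
\]
By \eqref{eq:chain} and \eqref{eq:uphill}, $r(z_n)\|v\|\le2\bar c\,g(z_n)/(\kappa\sqrt A)$. With $A=(4\bar cC_0/\kappa)^2$, the last term above is at most $\lambda g(z_n)/2$. Hence $g(z_n)=O(h_n)$.

Next take $y=\Exp_{x_n}(\lambda v_n)$ and $d_n=d(x_n,z_n)=o(\sqrt{h_n})$. We have $f_{x_n}(y)=f(x_n)-\lambda g_n$ and $f_{z_n}(y)\ge f(z_n)-g(z_n)\ge f(x_n)-g(z_n)$. Lemma~\ref{lem:base} and \eqref{eq:middle} give
\[
\lambda g_n\le g(z_n)+C_0d_n(d_n+\|v_n\|)=O(h_n)+o(g_n).
\]
This contradicts $g_n/h_n\to\infty$.

\smallskip\noindent\emph{Step 4: conclusion.}
By Step~3 we may assume that $x_n\to\bar x\in\Xs$ and $w_n:=u_n/h_n^{1-\theta}\to w$. Let $\psi$ be the function of Lemma~\ref{lem:limit}. It is smooth near $\bar x$ and $\grad\psi(\bar x)=w$, so $\|\grad\psi(x_n)-w_n\|\to0$. For $y_n=\Exp_{x_n}v_n$, Taylor's formula and \eqref{eq:middle} yield
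\[
\psi(y_n)-\psi(x_n)=\ip{w_n}{v_n}+o(\|v_n\|)=(1+o(1))\,G_n .
\]
On the other hand, $\psi(y_n)\le0$ for large $n$. Also $|\psi(x_n)|=O(r(x_n))=O(h_n^\theta)$, because $\psi$ vanishes on $\Xs$ near $\bar x$. Therefore $G_n=O(h_n^\theta)$, that is, $g_n=O(h_n)$. This contradicts \eqref{eq:middle}, so $g/h$ is bounded.
\end{proof}

With $M=LK^2/(2\kappa^2)$, inequalities \eqref{eq:progress} and \eqref{eq:rigid} give
\begin{equation}\label{eq:bstep}
h^+\le(1-\eta)h+M\eta^2h^{2\theta}.
\end{equation}

\begin{remark}[The last hypothesis cannot simply be dropped]\label{rem:example}
Let $\X=\{(x,y,z):x\ge0,\ x^2\le y\le1,\ 0\le z\le1\}$. Put $w=y+z$, $S=y+w^2$, $P=\max\{w^2-x-y,0\}$ and $f=2S^2+P^2$. This function is convex on $\X$ with Lipschitz gradient, and its only minimizer is the boundary point $0$. Since $r^2\le S$ and $P\le S$, we have $2r^4\le2S^2\le h\le3S^2$, so Assumption~\ref{a:heb} holds with $\theta=1/4$.

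Away from $0$, we have $\partial_xf=-2P$, $\partial_zf=8Sw+4Pw>0$ and $\partial_yf=4S-2P+\partial_zf\ge2S$. The oracle endpoint is $(\xi,\xi^2,0)$ with $\xi=P/\partial_yf\le1/2$. Thus $g\ge h+2S\xi^2$ and $\bar\ell\le r+2\xi$. If $\xi>0$, then $S\le2w^2\le4r^2$, and so $h\le12Sr^2$. In all cases,
\[
g\ge h\Big(1+\frac{\xi^2}{6r^2}\Big)\ge\frac h3\Big(1+\frac{2\xi}r\Big)\ge\frac{h\bar\ell}{3r},
\]
which is Assumption~\ref{a:scal}. Yet $\xi\to1/2$ along $(0,0,z)$ as $z\downarrow0$, so \eqref{eq:rigid} fails.
\end{remark}

\section{Fast rates under error bounds and directional scaling}\label{sec:rates}

The constants in this section depend on the problem, but not on the starting point or the oracle selections.

\subsection{Rates for the staircase schedule}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{a:reg}--\ref{a:scal}, Algorithm~\ref{alg} has the following rates.
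\begin{enumerate}
\item[\textup{(a)}] If $\theta=1/2$, there are $C,\mu>0$ such that $h(\hat x_k)\le Ce^{-\mu k}$ for all $k$.
\item[\textup{(b)}] If $\theta<1/2$ and $\Xs\cap\ri\X\ne\varnothing$, then $h(\hat x_k)=O\big((\log^2k/k)^{1/(1-2\theta)}\big)$.
\item[\textup{(c)}] If $\theta<1/2$, $\Xs\subset\partial\X$ and the error bound is two-sided, then $h(\hat x_k)=O(k^{-1/(1-2\theta)})$.
\item[\textup{(d)}] In every case, $h(\hat x_k)=O(k^{-1/(1-\theta)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:size}, it suffices to bound the error at the end of one stage of size $N$. Lemma~\ref{lem:sequence} in the appendix does so whenever all updates with step $s\in(0,1]$ satisfy
\begin{equation}\label{eq:track}
h^+\le\max\{Cs^\alpha,\ h-bs^{\alpha+\beta}\}
\end{equation}
for some constants $b,C>0$.

\emph{Interior case.} Suppose $\Xs\cap\ri\X\ne\varnothing$, and use Proposition~\ref{prop:interior} in \eqref{eq:progress}. If $\gamma h^{1-\theta}\ge LD^2s$, then $h^+\le h-LD^2s^2/2$. Otherwise $h^+\le(LD^2s/\gamma)^q+LD^2s^2/2\le Cs^q$, since $q\le2$. Thus \eqref{eq:track} holds with $(\alpha,\beta)=(q,2-q)$. If $\theta=1/2$, then $\beta=0$ and the rate is linear. If $\theta<1/2$, then $\alpha/\beta=Q$, which gives (b).

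\emph{Boundary case, $\theta=1/2$.} By \eqref{eq:bstep}, $h^+\le(1-s/2)h$ whenever $s\le1/(2M)$. Let $j$ be the first level with $s_j\le1/(2M)$. For $N\ge j$, this level has at least $N/j^2$ updates, and later levels do not increase the error. The stage therefore ends with error at most $H\exp(-s_jN/(2j^2))$. This completes (a).

\emph{Boundary case, $\theta<1/2$, two-sided bound.} If $h\ge(2Ms)^Q$, then \eqref{eq:bstep} gives $h^+\le h-sh/2\le h-\frac12(2M)^Qs^{Q+1}$. Otherwise it gives $h^+\le Cs^Q$, because $2+2\theta Q=Q+1$. Thus \eqref{eq:track} holds with $(\alpha,\beta)=(Q,1)$, which gives (c).

\emph{General case.} If $\kappa h^{1-\theta}\ge LDs$, then $Ls\ell^2\le g$ by \eqref{eq:chain}. Hence $h^+\le h-sh/2\le h-\frac12(LD/\kappa)^qs^{q+1}$. Otherwise $h^+\le(LDs/\kappa)^q+LD^2s^2/2\le Cs^q$. Thus \eqref{eq:track} holds with $(\alpha,\beta)=(q,1)$, which gives (d).
\end{proof}

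Part (a) applies to the problems for which~\cite{Chen} derives $O(k^{-2})$ from strong convexity and interiority, including the Loewner-constrained Karcher mean. The same schedule also improves the second rate of~\cite{Chen}, namely $O(k^{-a})$ under a Riemannian scaling inequality and a gradient lower bound. Those two conditions give the hypothesis of the next corollary directly.

\begin{corollary}[Set scaling]
Suppose Assumption~\ref{a:reg} holds and $g\ge\nu\bar\ell^{\,2}$ on $\X\setminus\Xs$ for some $\nu>0$. Then $h(\hat x_k)\le Ce^{-\mu k}$ for some $C,\mu>0$.
\end{corollary}

\begin{proof}
By \eqref{eq:progress}, $h^+\le(1-s/2)h$ for $s\le\nu/L$. Argue as in the boundary case of (a).
\end{proof}

The logarithm in (b) and the extra conditions in (b) and (c) can each be removed with slightly more information.

\begin{corollary}\label{cor:variants}
Let Assumptions~\ref{a:reg}--\ref{a:scal} hold with $\theta<1/2$, and put $\beta=2-q$.

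\textup{(i)} If the step $s_i$ is replaced by $\min\{1,s_i/\|v\|\}$, the rate in Theorem~\ref{thm:main}\textup{(b)} holds with no further condition on the problem.

\textup{(ii)} If $\lceil\sqrt{2^{\beta i}N}\rceil$ updates are added to each level with $2^{\beta i}\le N$, the rates in \textup{(i)} and in Theorem~\ref{thm:main}\textup{(b)} become $O(k^{-1/(1-2\theta)})$.
\end{corollary}

\begin{proof}
(i) If $s\le\ell$, then \eqref{eq:progress} and \eqref{eq:chain} give $h^+\le h-\kappa sh^{1-\theta}+Ls^2/2$. If $s>\ell$, the step is $1$ and $h^+\le Ls^2/2$. As in the interior case, \eqref{eq:track} holds with $(\alpha,\beta)=(q,2-q)$.

(ii) A stage still has $O(N)$ updates. In Lemma~\ref{lem:sequence}, take the largest $I$ with $2^{\beta I}\le N/A^2$.
\end{proof}

The modification in (ii) uses only $\theta$. The rule in (i) needs no gap, function value or problem constant, but it reads $\|v\|$ and so is not open loop.

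\subsection{The schedule $a/(k+a)$}

For Euclidean problems and integers $a\ge2$, the weak-growth bounds of~\cite{WPP} give the first rate below up to an arbitrarily small loss in the exponent $a$. The argument here has no loss at the critical value $a=q$. In particular, $2/(k+2)$ has rate $O(k^{-2})$ when $\theta=1/2$, a case not covered by~\cite{Chen}. The threshold case distinction follows~\cite{WKP}.

\begin{theorem}\label{thm:harmonic}
Under Assumptions~\ref{a:reg}--\ref{a:scal}, the iterates $x_k$ of RFW with $\eta_k=a/(k+a)$ satisfy
\[
h(x_k)=O\big(k^{-\min\{a,\,1/(1-\theta)\}}\big)\qquad\text{for every }a>0 .
\]
If $\theta=1/2$ and $\Xs\subset\partial\X$, then $h(x_k)\le g(x_k)=O(k^{-a})$ for every $a>0$.
\end{theorem}

\begin{proof}
Consider one update with step $\eta$. If $\kappa h^{1-\theta}<LD\eta$, then $h^+\le C\eta^q$ as before. Otherwise set $\ell_0=h^\theta/\kappa$. We claim that
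\[
h^+\le(1-\eta)h+\tfrac L2\eta^2\ell_0^2 .
\]
For $\ell\le\ell_0$, this follows from \eqref{eq:progress} and $g\ge h$. For $\ell>\ell_0$, it follows from \eqref{eq:chain}, because $t\mapsto-\eta\kappa h^{1-\theta}t+\frac L2\eta^2t^2$ is nonincreasing on $[0,D]$. Moreover, $h\ge(LD\eta/\kappa)^q$ and $2-q(1-2\theta)=q$ give $\eta^2h^{2\theta}=O(\eta^qh)$. Writing $h_k=h(x_k)$ and enlarging $C$, we obtain
\[
h_{k+1}\le\max\{\pi_kh_k,\ C\eta_k^q\},\qquad\pi_k=1-\eta_k+C\eta_k^q .
\]
Since $\sum_k\eta_k^q<\infty$, we have $\prod_{i=j}^{k-1}\pi_i\le C'\big((j+a)/(k+a)\big)^a$. Unrolling gives
\[
h_k\le C''(k+a)^{-a}\max_{0\le j\le k}(j+a)^{a-q},
\]
which is the first claim. For the second, \eqref{eq:bstep} gives $h_{k+1}\le(1-\eta_k+M\eta_k^2)h_k$. Apply the same product bound and then \eqref{eq:rigid}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix $\theta\in(0,1/2]$, and put $p=1/\theta$ and $b=1/(2(p-1)9^{p-2})$. Consider the Euclidean problem
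\begin{equation}\label{eq:hard}
\X=\operatorname{conv}\{(\pm1,-1),(\pm2,5)\},\qquad f(x,y)=\frac{x^2}2+\frac b{24p}|y|^p .
\end{equation}
The origin is its unique optimizer and is an interior point. On $\X$, the error $h$ is at least a constant multiple of $|x|^p+|y|^p$. By Proposition~\ref{prop:interior}, Assumptions~\ref{a:reg}--\ref{a:scal} hold.

\begin{theorem}\label{thm:lower}
Run Frank--Wolfe on \eqref{eq:hard} from $(0,1)$, with any oracle that returns vertices and any steps $\eta_k\in[0,1]$, however they are chosen. There is $c_2>0$, depending only on $\theta$, such that the errors $h_k$ satisfy the following.
\begin{enumerate}
\item[\textup{(a)}] For all $k$, $h_k\ge c_2(k+1)^{-1/(1-2\theta)}$ if $\theta<1/2$, and $h_k\ge c_24^{-k}$ if $\theta=1/2$.
\item[\textup{(b)}] If the steps are nonincreasing, then $h_k\ge c_2\eta_k^{1/(1-\theta)}$ for all $k$.
\item[\textup{(c)}] If $\sum_k\eta_k=\infty$, then $\sum_kh_k^{1-\theta}=\infty$.
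\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi=y+2|x|\le9$ and $T(t)=t-bt^{p-1}$. On $[0,9]$, the map $T$ is increasing and $t/2\le T(t)\le t$. When $\Phi>0$, the error $h$ is at least a constant multiple of $\Phi^p$.

Consider an update from a point with $\Phi>0$. A step toward an upper vertex gives
\[
\Phi^+\ge(1-\eta)y+5\eta+2\big((1-\eta)|x|-2\eta\big)=(1-\eta)\Phi+\eta .
\]
A lower vertex is optimal only if $-|x|-\partial_yf\le-2|x|+5\partial_yf$. This forces $y\ge0$ and $4|x|\le by^{p-1}\le b\Phi^{p-1}$. A step toward it gives
\[
\Phi^+\ge(1-\eta)y-\eta+2\big(\eta-(1-\eta)|x|\big)=(1-\eta)(\Phi-4|x|)+\eta .
\]
Since $\Phi_0=1$, it follows that, for all $k$,
\begin{equation}\label{eq:potential}
\Phi_{k+1}\ge(1-\eta_k)T(\Phi_k)+\eta_k>0 .
\end{equation}

(a) Let $t_0=1$ and $t_{k+1}=T(t_k)\le1$. Induction in \eqref{eq:potential} gives $\Phi_k\ge t_k$. If $p=2$, then $t_k=2^{-k}$. If $p>2$, the mean value theorem gives $t_{k+1}^{2-p}-t_k^{2-p}\le(p-2)b\,2^{p-1}$. So $t_k$ is at least a constant multiple of $(k+1)^{-1/(p-2)}$, and $p/(p-2)=Q$.

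(b) Let $\tau_k=\frac12\eta_k^{1/(p-1)}$, so that $\Phi_0\ge\tau_0$. If $\Phi_k\ge\tau_k$, then $\Phi_{k+1}\ge T(\tau_k)+\eta_k/2\ge\tau_k\ge\tau_{k+1}$, because $T(\tau_k)\le1/2$ and $b\le1/2$. Finally, $p/(p-1)=q$.

(c) If $\sum_kh_k^{1-\theta}<\infty$, then $\sum_k\Phi_k^{p-1}<\infty$, and eventually $\Phi_k\le1/2$. Then \eqref{eq:potential} gives $\eta_k/2\le\Phi_{k+1}-\Phi_k+b\Phi_k^{p-1}$. Summing shows that $\sum_k\eta_k<\infty$.
\end{proof}

Part (a) bounds every iterate, and hence every checkpoint. The exponent in Theorem~\ref{thm:main}(b) is therefore optimal among all step-size rules, including those with feedback. The rates of Corollary~\ref{cor:variants}(ii) and of the short step in~\cite{Chen} are optimal up to constants for $\theta<1/2$, and no rule is superlinear for $\theta=1/2$.

\begin{corollary}[Checkpoints are necessary]
For every sequence $(\eta_k)\subset[0,1]$ and every $\theta\in(0,1/2]$, there is a problem satisfying Assumptions~\ref{a:reg}--\ref{a:scal}, with a relative-interior optimizer, and a run for which $h_k=O(k^{-s})$ fails for every $s>1/(1-\theta)$.
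\end{corollary}

\begin{proof}
If $\sum_k\eta_k=\infty$, use Theorem~\ref{thm:lower}(c). Otherwise choose $J$ with $\sum_{k\ge J}\eta_k\le1/4$. As in~\cite{Jaggi}, minimize $\|x\|^2$ over the probability simplex, here in $\mathbb R^{2J+2}$, starting from a vertex and using vertex oracle answers. The iterate $x_J$ is supported on a set of $J+1$ coordinates, and these keep total mass at least $3/4$ from then on. The optimizer gives them mass $1/2$, so $h_k\not\to0$.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:harmonic}]
Theorem~\ref{thm:lower}(b) gives $h_k=\Omega(k^{-q})$ for every $a>0$. For the other exponent we use the standard product bound; compare~\cite{Harks}. Minimize $\frac12\|x-2e_1\|^2$ over the unit disk from $x_0=e_2$. Here $h=\frac12r^2+1-\ip x{e_1}$. The oracle endpoint is the projection of $2e_1-x$ onto the disk, so $\bar\ell\le2r$, and the assumptions hold for every $\theta$. Since $x_1\ne e_1$,
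\[
h_k\ge1-\ip{x_k}{e_1}\ge(1-\ip{x_1}{e_1})\prod_{j=1}^{k-1}(1-\eta_j)=\Omega(k^{-a}).
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under quadratic growth and directional scaling, RFW converges linearly at the checkpoints of a single predetermined step sequence. For $\theta<1/2$, the same sequence attains the exponent $1/(1-2\theta)$ when an optimizer is relatively interior or the error bound is two-sided. No step-size rule improves this exponent on the class with interior optimizers.

Two questions remain. For $\theta<1/2$ with boundary optimizers and only a one-sided error bound, we do not know whether an open-loop rule can beat $1/(1-\theta)$. Remark~\ref{rem:example} shows that our geometric argument does not extend to that case. In addition, the constant $K$ in Theorem~\ref{thm:boundary} comes from compactness, and we have no explicit bound for it.

\appendix
\section{A staircase sequence lemma}

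\begin{lemma}\label{lem:sequence}
Let $\alpha,b>0$, $\beta\in[0,1]$ and $C\ge H$. Suppose every update in a stage of size $N$ satisfies \eqref{eq:track}, and put $A=\max\{1,2^\alpha C/b\}$. If $1\le I\le N$ and $n_i\ge A2^{\beta i}$ for all $i\le I$, then the stage ends with error at most $Cs_I^\alpha$. For the counts \eqref{eq:schedule}, the final error is
\[
O\big(2^{-\alpha N/A^2}\big)\ \text{ if }\beta=0,\qquad
O\big((\log^2N/N)^{\alpha/\beta}\big)\ \text{ if }0<\beta<1,\qquad
O(N^{-\alpha})\ \text{ if }\beta=1 .
\]
\end{lemma}

\begin{proof}
We show by induction that each level $i\le I$ ends with error at most $Cs_i^\alpha$. The level starts with error at most $2^\alpha Cs_i^\alpha$, by $C\ge H$ if $i=1$ and by the induction hypothesis otherwise. Iterating \eqref{eq:track}, it ends with error at most
\[
\max\{Cs_i^\alpha,\ (2^\alpha C-b\,n_is_i^\beta)s_i^\alpha\}=Cs_i^\alpha,
\]
because $n_is_i^\beta\ge A$. After level $I$, every update satisfies $h^+\le\max\{Cs_I^\alpha,h\}$, so the bound persists.

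Now let $N$ be large. If $\beta=0$, the second term of \eqref{eq:schedule} allows $I=\lfloor N/A^2\rfloor$. If $\beta=1$, the third term allows $I=\lfloor\log_2(N/A^2)\rfloor$. If $0<\beta<1$, the first term allows the largest $I$ with $I^22^{\beta I}\le N/A$. Then $I=O(\log N)$, and maximality gives $2^{-\beta I}=O(\log^2N/N)$.
\end{proof}

\end{document}
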